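\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tab}{\hspace*{.2in}}

\title{Reading the Randomness Recycler Backward:\\
One Bijection for Exactness and Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomness recycler of Fill and Huber draws a weighted independent set
exactly and interruptibly. On graphs of maximum degree $\Delta$ it takes
linear expected time for fugacity $\lambda<1/(2\Delta-1)$, and a refined
version does so for $\lambda<4/(3\Delta-4)$. We derive all of these
statements from one observation: the coin tosses of a run correspond
bijectively to a record of its rejections together with an arbitrary
independent set. Exactness and interruptibility can be read off at once,
and a sum over records bounds the running time. The proof needs no
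potential function and no randomized search among neighbors, and it never
counts the vertices that a rejection removes. Both ranges of $\lambda$ come
out somewhat larger.
\end{abstract}

\section{Introduction}

A perfect sampler, such as coupling from the past~\cite{PW}, returns an
exact draw after a random number of steps. If that number is independent of
the draw, the sampler is \emph{interruptible}~\cite{Fill}: abandoning long
runs causes no bias. Fill and Huber~\cite{FH} introduced the randomness
recycler (RR) to obtain both properties in linear expected time. Their main
result, for weighted independent sets, is our subject.

Their analysis has separate parts. Correctness rests on an invariant for
conditional distributions, which they verify for acceptance steps, leaving
rejection steps to the reader. A first time bound comes from a short drift
calculation and a martingale stopping theorem. To reach
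$\lambda<4/(3\Delta-4)$ they keep the unsampled vertices connected,
randomize the search for a conflicting neighbor, and tune a potential
function to balance two cases.

We instead run the algorithm backward. Once the rejections are recorded,
each step can be undone in exactly one way, from any independent set. This
gives the probability of every run in closed form, and the same formula
proves correctness and both time bounds. Recovering random choices from a
log is the idea of Moser's entropy compression argument~\cite{Moser}, used
for backtracking algorithms in~\cite{GKM}. Exchanging the output while
holding a transcript fixed comes from cycle popping~\cite{Wilson} and
partial rejection sampling~\cite{GJL,Jerrum}. Our contribution is to show
that these ideas, applied to the recycler, give the whole Fill--Huber range.

Section~\ref{sec:wis} contains the proof, followed by a comparison with
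other approaches. The only outside tools are the inequalities of Jensen and
Markov and Wald's identity. Section~\ref{sec:rr} treats the acceptance step
of the general recycler, and Section~\ref{sec:conc} concludes.

\section{Weighted Independent Sets}
\label{sec:wis}

Fix a graph with vertex set $V$ of size $n$ and maximum degree
$\Delta\geq1$, and a fugacity $\lambda>0$. The target distribution gives
each independent set $I$ the probability
\[
\pi(I)=\lambda^{|I|}/Z,\qquad\text{where}\qquad
Z=\sum_{I\text{ independent}}\lambda^{|I|}\leq(1+\lambda)^n .
\]
Put $p=\lambda/(1+\lambda)$. The algorithm of~\cite{FH} maintains a vertex
set $S$ and an independent set $X\subseteq S$. For the analysis only, we
have it write one letter at each step.

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf The Recycler, with a Record}\\[4pt]
{\bf Set} $S\leftarrow\emptyset$, $X\leftarrow\emptyset$\\
{\bf Repeat}\\
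\tab {\bf Choose} $v\in V\setminus S$, and list its neighbors in $S$ as
  $w_1,\ldots,w_k$\\
\tab {\bf Toss} a fresh coin that shows heads with probability $p$\\
\tab {\bf If} tails: add $v$ to $S$ and write $0$\\
\tab {\bf Else if} no $w_i$ is in $X$: add $v$ to both $S$ and $X$ and
  write $0$\\
\tab {\bf Else} (a \emph{rejection}): take the least $i$ with $w_i\in X$
  and write $i$\\
\tab\tab {\bf Delete} $w_i$ from $X$\\
\tab\tab {\bf Delete} $w_1,\ldots,w_i$ and all neighbors of $w_i$ from $S$\\
{\bf Until} $S=V$\\
{\bf Output} $X$\\
\hline
\end{tabular}
\end{center}

The \emph{record} is the word written so far. As in~\cite{FH}, the rule
that chooses $v$ and orders its neighbors may not look at $X$. We allow it
to be any function of the record, so the record determines $S$. A rule may
also use randomness independent of the coins, in which case we condition on
that randomness throughout.

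Let $T$ be the number of steps. Any $n$ consecutive tails finish the run,
so $ET<\infty$. Each coin is read only once.

\begin{thm}\label{thm:basic}
For every rule and every $\lambda>0$, the output has distribution $\pi$ and
is independent of $T$. If $\lambda<1/\Delta$, then
$\theta=(1+\lambda)/(1+\Delta\lambda^2)$ exceeds $1$, and
\[
E\,\theta^T\leq(1+\lambda)^n,\qquad
ET\leq n\,\frac{\ln(1+\lambda)}{\ln\theta}.
\]
\end{thm}

This contains Theorem~1 of~\cite{FH}, which assumes
$\lambda<1/(2\Delta-1)$. For a record $\rho$, write $|\rho|$ for its length
and $r(\rho)$ for its number of nonzero letters.

\begin{lem}\label{lem:bij}
Let $\rho$ be a record that can occur, and let $S$ be the set it
determines. For each independent set $I\subseteq S$, exactly one sequence
of $|\rho|$ tosses writes $\rho$ and leaves $X=I$. This sequence has
$2r(\rho)+|I|$ heads.
\end{lem}

\begin{proof}
We use induction on $|\rho|$, the empty record being trivial. It suffices
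to undo the last step uniquely.

If the last letter is $0$, the step must start from $I\setminus\{v\}$, with
heads exactly when $v\in I$. This choice does write $0$ and produce $I$.

If the last letter is $i>0$, the step must start from $I\cup\{w_i\}$, with
heads. This set is independent because $S$ contains no neighbor of $w_i$.
The step does write $i$ and produce $I$ because $S$ contains none of
$w_1,\ldots,w_i$.

Finally, $r(\rho)$ of the heads delete a vertex from $X$, and all the
others add one. So there are $r(\rho)+|I|$ others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Call a record \emph{complete} if it is the record of a finished run. By the
lemma, for every complete $\rho$ and every independent set $I$,
\begin{equation}\label{eq:main}
P(\text{the run writes }\rho\text{ and outputs }I)
=\lambda^{|I|}\cdot\frac{\lambda^{2r(\rho)}}{(1+\lambda)^{|\rho|}}.
\end{equation}
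The right side factors. Hence the output has distribution $\pi$ and is
independent of the complete record, whose length is $T$. Summing over
complete records gives
\[
E\,\theta^T
=Z\sum_\rho\frac{\lambda^{2r(\rho)}}{(1+\Delta\lambda^2)^{|\rho|}}\leq Z .
\]
Indeed, the summand is the probability that a sequence of independent
letters $0,1,\ldots,\Delta$, drawn with weights
$1,\lambda^2,\ldots,\lambda^2$, begins with $\rho$, and no sequence begins
with two different complete records. (This is Kraft's inequality.) Jensen's
inequality now gives the bound on $ET$.
\end{proof}

For the larger range, we follow~\cite{FH} in arranging that $v$ usually has
a neighbor outside $S$. A stack is enough for this. Under the \emph{stack
rule}, $V\setminus S$ is kept on a stack, initially in any order, and $v$
is the top entry. A step that writes $0$ pops $v$. A rejection leaves $v$
in place, pushes $w_i$, and then pushes the other deleted vertices. Every
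pushed vertex lies above one of its neighbors, namely $v$ or $w_i$. So
$k=\Delta$ is possible only when the top entry is one of the $n$ original
entries, and therefore
\begin{equation}\label{eq:stack}
\text{in any run, at most $n$ steps both have $k=\Delta$ and write $0$.}
\end{equation}
The refined algorithm of~\cite{FH} also satisfies~\eqref{eq:stack}. It
keeps the missing vertices of each component connected, so such a step
finishes a component.

\begin{thm}\label{thm:refined}
Let $\Delta\geq2$ and $\lambda<4/(3\Delta-4)$. Under the stack rule, or any
other rule satisfying~\eqref{eq:stack}, $ET=O(n)$.
\end{thm}

\begin{proof}
Put $D=\Delta-1$ and let $0<y<1$. Draw a random word one letter at a time,
stopping when it is complete or is no longer a possible record. The letters
drawn so far determine $k$. If $k\leq D$, give the letters $0,1,\ldots,D$
the weights $1,y^2,\ldots,y^2$. If $k=\Delta$, give $0,1,\ldots,\Delta$ the
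weights $1-y^2,y^2,\ldots,y^2$. The total weight is $1+Dy^2$ in both cases.
By~\eqref{eq:stack}, a complete record $\rho$ is drawn with probability at
least $(1-y^2)^n\,y^{2r(\rho)}/(1+Dy^2)^{|\rho|}$, and these probabilities
sum to at most $1$.

Let $H$ be the number of heads in a run of the algorithm.
Lemma~\ref{lem:bij} and~\eqref{eq:main} give
\[
E\left[\Bigl(\frac y\lambda\Bigr)^{H}
\Bigl(\frac{1+\lambda}{1+Dy^2}\Bigr)^{T}\right]
=\sum_I y^{|I|}\sum_\rho\frac{y^{2r(\rho)}}{(1+Dy^2)^{|\rho|}}
\leq\frac{(1+y)^n}{(1-y^2)^n}=(1-y)^{-n}.
\]
Since $T$ is a stopping time of finite mean, Wald's identity says
$EH=p\,ET$. So by Jensen's inequality,
\begin{equation}\label{eq:bound}
c\,ET\leq n\ln\frac1{1-y},\qquad\text{where}\qquad
c=p\ln\frac y\lambda+\ln\frac{1+\lambda}{1+Dy^2}.
\end{equation}

It remains to make $c$ positive. Choose $y$ with $Dy^2=p/(2-p)$. The
entropy function $h(u)=-u\ln u-(1-u)\ln(1-u)$ equals $\ln(1+z)-u\ln z$ at
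$z=u/(1-u)$. Use this at $u=p$ and at $u=p/2$, and then fold the resulting
integral of $h'-\ln D$ about its midpoint $m=3p/4$:
\begin{equation}\label{eq:c}
c=h(p)-h(p/2)-\frac p2\ln D
=\int_{p/2}^{p}\ln\frac{1-u}{Du}\,du
=\int_0^{p/4}\ln\frac{(1-m)^2-s^2}{(Dm)^2-(Ds)^2}\,ds .
\end{equation}
The hypothesis $\lambda<4/(3\Delta-4)$ says exactly that $1-m>Dm$. As
$D\geq1$, the last integrand is positive.
\end{proof}

\subsection{Explicit constants}

The proofs are complete, but Fill and Huber also give quantitative forms of
their bounds. We check that these follow too.

\paragraph{The first range.}
Suppose $\gamma=[1-(2\Delta-1)\lambda]/(1+\lambda)=1-2\Delta p$ is
positive. The bounds of~\cite{FH} are $ET\leq n/\gamma$ and
$P(T\geq2jn/\gamma)\leq2^{-j}$ for $j=1,2,\ldots$. We have
$(1+\gamma\lambda)(1+\lambda)\leq1+2\lambda-\lambda^2\leq2$, and so
\[
(1+\gamma\lambda)(1+\Delta\lambda^2)
\leq1+\gamma\lambda+\frac{2\Delta\lambda^2}{1+\lambda}=1+\lambda .
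\]
Thus $\theta\geq1+\gamma\lambda\geq(1+\lambda)^\gamma$, and
Theorem~\ref{thm:basic} gives $ET\leq n/\gamma$.

By Lemma~\ref{lem:bij} with $I=\emptyset$, a possible unfinished record
$\rho$ has probability at least $\lambda^{2r(\rho)}/(1+\lambda)^{|\rho|}$.
Given $\rho$, each completion $\sigma$ therefore has probability at most
$Z\lambda^{2r(\sigma)}/(1+\lambda)^{|\sigma|}$. The proof of
Theorem~\ref{thm:basic} then gives $E(T-t\mid T>t)\leq n/\gamma$ for every
$t$. Put $b=2n/\gamma$. Markov's inequality, with $t=0$ and
$t=\lceil jb\rceil-1$, yields $P(T\geq b)\leq\frac12$ and
$P(T\geq(j+1)b\mid T\geq jb)\leq\frac12$. This is the tail bound.

\paragraph{The second range.}
The constant in Theorem~\ref{thm:refined} depends only on the slack
$\delta=1-3\Delta p/4$. The last integrand in~\eqref{eq:c} is smallest at
$s=0$, so $c\geq\frac p2\ln\frac{1-m}{Dm}\geq p\delta/2$. Since $p<2/3$, we
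have $y^2<1/2$ and hence $-\ln(1-y)\leq2y$. If $p\geq1/(4\Delta)$, then
$y^2\leq p/D\leq8p^2$, and~\eqref{eq:bound} gives $ET\leq12n/\delta$. For
smaller $p$ we already have $ET\leq n/\gamma\leq2n$.

The proof works whenever $c>0$. Replacing $1-u$ by $1-p$ in~\eqref{eq:c}
shows that $c>\frac p2\ln\frac{e}{2D\lambda}$. So the expected time is also
linear for $\lambda\leq e/(2\Delta-2)$, which is a larger range once
$\Delta\geq19$.

\subsection{Other approaches}

The closest argument we know is in Jerrum's account of partial rejection
sampling~\cite[Theorems 1 and 5]{Jerrum}, where the weights of transcripts
give both correctness and expected running time. It applies to extremal
instances, in which dependent constraints cannot fail together. The edge
constraints of an independent set are not of this kind, and are given a
separate running time analysis there. For recyclers, a general correctness
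theorem appears in~\cite[Chapter 8]{Book}. The recent recycler for
colorings of Bhandari and Huber~\cite{BH} is proved correct by tracking
weights through each step, and proved fast by a potential function.

Other perfect samplers for independent sets take linear expected time when
$\lambda\leq1/(2\sqrt e\,\Delta-1)$~\cite{GJL},
$\lambda\leq1/(\sqrt2\,\Delta-1)$~\cite{FVY},
$\lambda<1/(\Delta-1)$~\cite{AJ}, or $\lambda<1.13/(\Delta-2)$~\cite{PRAR}.
The last two have short branching analyses, but for large $\Delta$ none of
the four ranges reaches $4/(3\Delta-4)$. Davies and Tan~\cite{DT} go much
further, to every fixed rational
$\lambda<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ with $\Delta\geq3$. They
use contraction of the tree recursion and random terms of Taylor series,
and their theorem does not assert interruptibility. We claim no record for
the range of linear time perfect sampling.

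\section{The General Recycler}
\label{sec:rr}

For general target distributions, Theorem~2 of~\cite{FH} says that
acceptance steps preserve the correct distribution. We did not need it
above. For completeness we note that undoing the step reduces it to von
Neumann's rejection method. The unique predecessor used here is already
present in~\cite{FH}.

Now $\pi$ is a distribution on colorings of $V$, and the colors outside $S$
are frozen. Let $\mu$ be $\pi$ conditioned on the frozen colors, and let
$\nu$ be $\pi$ conditioned on all of them except the color of $v$. From a
coloring $x$, the step proposes $x'$ by recoloring $v$ according to some
distribution $p_v(\cdot\,;x)$, for example the heat bath distribution. One
recovers $x$ from $x'$ by restoring the frozen color of $v$. Put
$q(x')=\mu(x)\,p_v(x'(v);x)$. The step accepts with probability
$\nu(x')/(Mq(x'))$, where $M=\max\nu/q$. For this to be defined, $q$ must
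be positive on the support of $\nu$.

\begin{thm}
If the current coloring has distribution $\mu$ given the history of frozen
sets and colors, then the new coloring has distribution $\nu$ given that
history and acceptance.
\end{thm}

\begin{proof}
Since $x'$ has only one possible predecessor, it is proposed with
probability $q(x')$. It is therefore proposed and accepted with probability
$\nu(x')/M$, which is proportional to $\nu(x')$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Formula~\eqref{eq:main} carries the whole analysis of the recycler for
independent sets. Its factorization gives exactness and interruptibility,
and its sum over records bounds the running time.

It also explains the range of $\lambda$. Each toss supplies entropy $h(p)$.
Each rejection uses up two heads, so on average at most a fraction $p/2$ of
the letters are nonzero, and the record absorbs at most about
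$h(p/2)+\frac p2\ln(\Delta-1)$ per step. The surplus $c$ must end up in the
output, which holds at most $n$ bits. The condition $\lambda<4/(3\Delta-4)$
is what the midpoint rule gives for the first integral in~\eqref{eq:c}.

We have not treated the other applications in~\cite{FH}, such as the Ising
and random cluster models. It would be interesting to know whether counting
records recovers their running time bounds as well.

\begin{thebibliography}{99}\small

\bibitem{AJ} K. Anand and M. Jerrum. Perfect sampling in infinite spin
systems via strong spatial mixing. \emph{SIAM J. Comput.}, 51:1280--1295,
2022.

\bibitem{BH} K. Bhandari and M. Huber. Proper colorings of a graph in
linear time using a number of colors linear in the maximum degree of the
graph. arXiv:2512.24522.

\bibitem{DT} E. Davies and B. Tan. Perfect marginal sampling throughout
strict tree uniqueness. arXiv:2612.19537.

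\bibitem{FVY} W. Feng, N. K. Vishnoi, and Y. Yin. Dynamic sampling from
graphical models. arXiv:1807.06481.

\bibitem{Fill} J. A. Fill. An interruptible algorithm for perfect sampling
via Markov chains. \emph{Ann. Appl. Probab.}, 8:131--162, 1998.

\bibitem{FH} J. A. Fill and M. Huber. The randomness recycler: a new
technique for perfect sampling. In \emph{Proc. 41st FOCS}, pages 503--511,
2000. arXiv:math/0009242.

\bibitem{GKM} J. Grytczuk, J. Kozik, and P. Micek. New approach to
nonrepetitive sequences. \emph{Random Structures Algorithms}, 42:214--225,
2013.

\bibitem{GJL} H. Guo, M. Jerrum, and J. Liu. Uniform sampling through the
Lov\'asz local lemma. arXiv:1611.01647.

\bibitem{Book} M. Huber. \emph{Perfect Simulation}. CRC Press, 2015.

\bibitem{PRAR} M. Huber. Partially recursive acceptance rejection.
arXiv:1701.00821.

\bibitem{Jerrum} M. Jerrum. Fundamentals of partial rejection sampling.
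arXiv:2106.07744.

\bibitem{Moser} R. A. Moser. A constructive proof of the Lov\'asz local
lemma. In \emph{Proc. 41st STOC}, pages 343--350, 2009.

\bibitem{PW} J. G. Propp and D. B. Wilson. Exact sampling with coupled
Markov chains and applications to statistical mechanics. \emph{Random
Structures Algorithms}, 9:223--252, 1996.

\bibitem{Wilson} D. B. Wilson. Generating random spanning trees more
quickly than the cover time. In \emph{Proc. 28th STOC}, pages 296--303,
1996.

\end{thebibliography}
\end{document}
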